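# Facial Sets in Log-Linear Models: Worst-Case Bounds for the Repeated Linear Programming Procedure

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the linear programming (LP) procedure in section 2.1 of Fienberg and Rinaldo (2012), cited below as FR. The procedure finds the facial set of a contingency table, that is, the set of cells whose extended maximum likelihood estimate is positive. It solves a linear program, deletes the cells exposed by the solution, and starts again. Lemma 2.5 of FR shows that it stops, and example 2.4 gives a $4\times4\times4$ table on which two rounds were needed.

We determine how far that lemma can be improved. For the no-three-factor model of the example, the worst case over tables with at most $N$ levels per variable is $\Theta(N^2)$ rounds, however ties between optimal solutions are broken. This is a constant fraction of the number of parameters. For any fixed hierarchical model, the worst case is bounded, logarithmic or at least quadratic in $N$, and we identify the models in each class.

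Let $\Delta$ be a simplicial complex whose vertices are the variables and whose maximal faces are the generators of the model. The log-linear subspace $\mathcal M\subseteq\mathbb R^{\mathcal I}$, of dimension $d$, is spanned by the functions that depend on the variables of a single generator. Given a table with a nonempty set $\mathcal I_+$ of positive cells and facial set $\mathcal F$, put
$$\mathcal L=\{y\in\mathcal M: y=0\text{ on }\mathcal I_+\}.$$
Program (7) of FR, applied when the set of undeleted cells is $W$, is
$$\max\ \sum_{i\in W}y(i)\qquad\text{s.t.}\quad y\in\mathcal L,\quad 0\le y\le 1\text{ on }W. \tag{1}$$
We call $W$ the *state* and identify solutions that agree on $W$.

Table 1: The LP procedure of FR.

```
W = I
repeat
    compute an optimal solution y of (1)
    if the optimal value is 0, return W
    else W = W \ supp(y)
end
```

A *round* is an iteration with positive optimal value. A *run* is an execution in exact arithmetic, with any choice of optimal solutions. Let $R_\Delta(N)$ be the largest number of rounds over all runs on all tables with at most $N$ levels per variable. Each round lowers the dimension of the restriction of $\mathcal L$ to $W$, so there are at most $d$ rounds. In particular,
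$$R_\Delta(N)=O(N^k)\quad\text{if every generator has at most $k$ variables.} \tag{2}$$

Call $\Delta$ *nested* if it can be built from single variables by taking disjoint unions and by adding a new variable to all generators. Complete independence and conditional independence are examples.

**Theorem 1.1.** *Fix a hierarchical model $\Delta$ with $\kappa$ generators, and let $N\to\infty$.*

*i. If $\Delta$ is nested, then $R_\Delta(N)\le\kappa$.*

*ii. If $\Delta$ is decomposable but not nested, then $R_\Delta(N)=\Theta(\log N)$.*

*iii. If $\Delta$ is not decomposable, then $R_\Delta(N)=\Omega(N^2)$.*

*iv. If $\Delta$ has a minimal non-face of size $k+1\ge3$, then $R_\Delta(N)=\Omega(N^k)$.*

*Each lower bound holds for every run on a suitable table of 0s and 1s, in which variables that the construction does not use have a single level.*

By (2), the order is exactly $N^2$ for every non-decomposable model with only two-factor interactions. It is exactly $N^k$ for the model of all $k$-factor interactions on more than $k\ge2$ variables. With $k+1$ variables, our table has $\Theta(N)$ levels in each variable and forces $\Omega(|\mathcal I|^{1-1/(k+1)})$ rounds, compared with $|\mathcal I|$ programs for testing the cells one at a time. We do not determine the exact order for every non-decomposable model.

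Section 2 treats decomposable models. The main construction has three steps.

1. **A long chain in a small table (section 3.1).** We place a chain of $\Theta(N^k)$ doubling relations in a table with $O(N)$ levels per variable. The levels must be reused many times, which creates spurious cells.
2. **Control of the spurious cells (section 3.2).** We cut the chain into blocks of growing size. The earlier blocks occupy the procedure until it has deleted the spurious cells of the next block.
3. **Removal of the zero margins (section 3.3).** We enlarge the table so that the first $k+1$ rounds delete exactly the cells with a zero margin.

Section 4 extends the bound to cycles and completes the proof of theorem 1.1.

These are bounds on a procedure. The facial set can also be obtained from a single, different linear program (Freund et al., 1985). Section 5 shows what this costs on our tables: a vector that exposes the facial set at once has positive entries in ratio $2^{\Omega(N^k)}$. We also give the trade-off between the number of steps and the tolerance for arbitrary exposing vectors.

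### Relation to Earlier Work

The procedure, which is also used by Wang et al. (2019), is a form of facial reduction. For a polyhedron, the shortest facial reduction sequence has at most one step. The longest was studied by Im and Wolkowicz (2022) and characterized by Hu (2024); here its length is the codimension of the face of the marginal cone. Those results allow arbitrary exposing vectors, whereas (1) chooses them greedily. We know of no earlier lower bound for (1) that grows with $N$.

De Loera and Onn (2006) represent arbitrary rational polytopes by three-way tables with fixed two-way margins. Their encoding spends separate levels on each unknown, and does not control how (1) treats the other cells. Doubling chains are a standard source of ill-conditioning; see Franks and Reichenbach (2021) for array scaling, and Newman (2019), who packs such a chain into a simplicial complex with few vertices. Exposing a hyperplane of indices by the square of their sum goes back at least to Strassen (1987). Proposition 2.3 uses a weighted version of the crown graph familiar from greedy coloring (Johnson, 1974).

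## 2 Decomposable Models

**Lemma 2.1.** *For a nested model with $\kappa$ generators, every run has at most $\kappa$ rounds.*

*Proof.* We use induction on the construction of $\Delta$. With one variable, a single round deletes all zero cells.

If a variable belongs to every generator, (1) separates over its levels. A slice with no positive cell is deleted in the first round, and the other slices undergo simultaneous runs of the smaller model.

For a disjoint union, suppose that $W=W_1\times W_2$, as holds initially. A feasible $y=y_1+y_2$ attains its minimum over $W$ at every positive cell. After shifting a constant, each $y_l$ is therefore non-negative on $W_l$ and zero on the positive cells of the $l$-th marginal table. With $\lambda_l=\max_{W_l}y_l$, the remaining constraint is $\lambda_1+\lambda_2\le1$. If $y$ is optimal and $\lambda_l>0$, then $y_l/\lambda_l$ is optimal for that marginal table in state $W_l$. The next state is again a product, and at least one of the two marginal runs has advanced by a round. ■

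**Lemma 2.2.** *For a decomposable model with $\kappa$ generators, every run has at most $1+\kappa\log|\mathcal I|$ rounds.*

*Proof.* For each generator, take the indicator of the cells whose margin on that generator is zero. The average of these indicators is feasible, and by theorem A.1 it is at least $1/\kappa$ outside $\mathcal F$. The optimal value is thus at least $|W\setminus\mathcal F|/\kappa$. Since $y\le1$, each round deletes at least that many cells of $W\setminus\mathcal F$. ■

**Proposition 2.3.** *Let $R\ge2$ and $N>R2^{R-1}$. For the model $[12][23][34]$, there is an $N\times R\times R\times N$ table on which every run has $R+1$ rounds.*

*Proof.* Put $w_a=2^{R-a}$ for $1\le a\le R$. Let the cell $(i,a,b,l)$ be zero if and only if $i\le w_a$, or $a=b$, or $l\le w_b$. Write
$$y=\alpha(i,a)+\beta(a,b)+\gamma(b,l),\qquad \alpha(N,\cdot)=\gamma(\cdot,N)=0.$$
Then $y\in\mathcal L$ exactly when the three terms are supported on $i\le w_a$, on $a=b$ and on $l\le w_b$, respectively. In each state below, every parameter that occurs in a remaining cell is also the value of some remaining cell, so it lies in $[0,1]$. Raising all $\alpha(i,a)$, $i\le w_a$, to their maximum preserves feasibility. At an optimum they therefore have a common value $\alpha_a$. Define $\gamma_b$ in the same way, and put $\beta_a=\beta(a,a)$.

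In the first round the objective is $\sum_a\{N^2\beta_a+NRw_a(\alpha_a+\gamma_a)\}$, and $\alpha_a+\beta_a+\gamma_a\le1$. Since $Rw_a<N$, the only optimum has $\beta_a=1$ and $\alpha_a=\gamma_a=0$ for all $a$.

Now suppose that the deleted cells are those with $a=b$ and those involving $\alpha_a$ or $\gamma_a$ for some $a<r$. For $a\ge r$, each of $\alpha_a$ and $\gamma_a$ occurs in $w_a\{(R-1)N-\sum_{b<r}w_b\}$ remaining cells. The constraints include $\alpha_a+\gamma_b\le1$ for distinct $a,b\ge r$. The objective is therefore proportional to
$$\sum_{a\ge r}w_a(\alpha_a+\gamma_a)\le w_r(\alpha_r+\gamma_r)+(w_r-1)(2-\alpha_r-\gamma_r)\le2w_r.$$
The value $2w_r$ is attained exactly when $\alpha_r=\gamma_r=1$ and the later parameters vanish. Each round thus increases $r$ by one. ■

## 3 The Model with No Highest-Order Interaction

In this section the variables are $0,1,\dots,k$, with $k\ge2$, and the generators are all sets of $k$ variables. The letter $C$ denotes constants that depend only on $k$.

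A *$v$-line* is a set of cells obtained by fixing all coordinates but the $v$-th. A line is *occupied* if it contains a positive cell. For a set $U$ of variables, let $W_U$ be the set of cells whose $v$-lines are occupied for all $v\in U$. Thus $W_\varnothing=\mathcal I$, and $W_*=W_{\{0,\dots,k\}}$ is the set of cells with no zero margin.

We will reproduce the following behavior inside a table.

**Example 3.1.** Let $q\in\mathbb R^R$ be free and put $q_{R+1}=0$. Suppose that for each index $r$ there are three cells, with values
$$q_r,\qquad q_r-2q_{r+1},\qquad q_r-2q_{r+1}. \tag{3}$$
If the cells of index at least $r$ remain, feasibility gives
$$1\ge q_r\ge2q_{r+1}\ge4q_{r+2}\ge\dots\ge0, \tag{4}$$
and their sum is
$$3q_r-\sum_{s>r}q_s. \tag{5}$$
The optimum deletes the three cells of index $r$ and no others, so there are $R$ rounds. ■

### 3.1 The Core Table

Write a cell as $(j,x)$, where the level $j$ of variable 0 is the *slice* and $x=(x_1,\dots,x_k)$ is a point of the *base*. A function on the base is of *lower order* if it is a linear combination of indicators of lines of the base. Then $y\in\mathcal M$ if and only if
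$$y(j,x)=c(x)+h_j(x),\qquad\text{with each $h_j$ of lower order.} \tag{6}$$

A *box* $Q=(a_1,b_1)\times\dots\times(a_k,b_k)$ is a product of ordered pairs of distinct levels. Its $2^k$ points are its *corners*, and its *contrast* is
$$Q(f)=\sum_{x\in Q}(-1)^{|\{v\,:\,x_v=a_v\}|}f(x).$$
Functions of lower order have zero contrast. Conversely, the indicators of the edges of a cube span the orthogonal complement of its sign vector. So if $Q(f)=0$, then $f$ agrees on $Q$ with a combination of indicators of lines meeting $Q$, with coefficients bounded by $C\max_Q|f|$.

**Sites and blocks.** Let $K$ be a large integer, to be chosen in terms of $k$, and let $w_*$ be a power of two. Take $K$ cubes in $\mathbb Z^k$ of side 1, then $K$ of side 2, then $K$ of side 4, and so on up to $w_*$. A cube of side $w$ is the product of $\{0,\dots,w-1\}^{k-1}$ with an interval of $w$ integers, and these intervals are laid end to end starting at 0. We call the cubes *blocks* and their points *sites*.

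List the sites as $z_1,\dots,z_R$, one block after another, so that consecutive sites differ by $\pm1$ in a single coordinate. To do this, traverse the layers of each block along a Hamiltonian path of $\{0,\dots,w-1\}^{k-1}$ that starts at the origin, alternately forwards and backwards. Let block $b$ have side $w_b$ and first index $s_b$. Then
$$R\ge w_*^k,\qquad s_b>K(w_b/2)^k\ \text{ if }w_b>1. \tag{7}$$
We say that a base point $x$ lies *over* $\lfloor x/5\rfloor$, the floor being taken coordinatewise.

**Boxes.** Write
$$[aa'|ee']_r=5z_r+(a,a')\times(e,e')\times(0,1)^{k-2}.$$
Let $\iota_r=1$ for odd $r$ and $\iota_r=2$ for even $r$. At index $r$, abbreviate $\iota=\iota_r$ and $o=\iota_{r+1}$, and put
$$Q_r^{\rm in}=[0\iota|01]_r,\qquad Q_r^{\rm out}=[0o|01]_r.$$
Note that $Q_{r+1}^{\rm in}=Q_r^{\rm out}+5(z_{r+1}-z_r)$. We attach to $z_r$ the following list of at most ten boxes.

1. Five *null boxes*: $[0o|02]_r$, $[o3|01]_r$, $[03|12]_r$, $[34|02]_r$ and $[o4|12]_r$.
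2. For $r<R$, two further null boxes, called *links*. The boxes $Q_r^{\rm out}$ and $Q_{r+1}^{\rm in}$ differ in one pair, say $(a,b)$ and $(a',b')$. The links are obtained from $Q_r^{\rm out}$ by replacing that pair with $(a,a')$ and with $(b,b')$. For $r=R$ we take instead the null box $Q_R^{\rm out}$.
3. Three *marked boxes*. The first is $Q_r^{\rm in}$, with marked corner $5z_r+(0,0,1,\dots,1)$. The other two are copies of $[4\iota|01]_r$, with marked corner $5z_r+(4,0,1,\dots,1)$. Each marked corner has sign $+1$ in the contrast.

**Slices.** Each link between two different blocks receives a slice of its own. Two other boxes, attached to $z$ and $z'$, share a slice if and only if all of the following hold:

- $z$ and $z'$ are in the same block, are congruent modulo 2 and have the same coordinate sum;
- the boxes have the same position in their lists;
- the second box is the translate of the first by $5(z'-z)$.

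We say that such a slice belongs to the block. Block $b$ has at most $Cw_b$ slices. Adding unused levels if necessary, we give every variable the same number $m\le CKw_*$ of levels.

The positive cells of the *core table* are the unmarked corners of the boxes, each in the slice of its box. The marked corners, in their slices, are the *marked cells*.

Two distinct sites that share a slice differ in at least two coordinates, by even amounts. The two levels in any pair of our boxes differ by at most 5, so the corresponding pairs in those coordinates are disjoint. Consequently,
$$\text{no line of the base meets two boxes of the same slice.} \tag{8}$$
A line contains at most 12 positive cells: at most two if it lies in a slice, and at most $10+2$ if it is a 0-line.

The marked cells belong to $W_*$. Indeed, their lines within the slice contain unmarked corners, and their base points are corners of $[0o|02]_r$ or $[34|02]_r$. We call a cell of $W_*$ *spurious* if it is neither positive nor marked. Let $G_b$ be the set of spurious cells in the slices of block $b$, and let
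$$\mathcal N=\{y\in\mathcal L:y=0\text{ on the marked cells}\}.$$

**Lemma 3.2.** *Every spurious cell belongs to some $G_b$ with $w_b>1$, and its base point lies over block $b$. We have $|G_b|\le Cw_b^{k+1}$, and the restriction of $\mathcal N$ to $G_b$ has dimension at most $C_1w_b^k$, where $C_1$ depends only on $k$. There is a $g\in\mathcal N$ with $1\le g\le Cw_b^2$ on each $G_b$.*

*Proof.* Let $(j,x)$ be spurious, and write the boxes of slice $j$ as $5z+Q_0$, $z\in Z_j$. Every base line through $x$ meets one of them. Since $k\ge2$, each $x_v$ belongs to the $v$-th pair of one of them. If the slice had only one box, $x$ would be a corner of it. So the slice belongs to a block $b$ with $w_b>1$, and $x$ lies over that block because the block is a product set. Hence $G_b$ is contained in a subtable with at most $Cw_b$ levels per variable, which gives both size bounds.

Let $\sigma_j$ be the common coordinate sum of the sites in $Z_j$. If the slice consists of links, let $\delta_j=\pm1$ be the coordinate sum of their direction $z_{r+1}-z_r$, and otherwise let $\delta_j=0$. For unused slices put $\sigma_j=\delta_j=0$. Define
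$$\tau(j,x)=\sum_v\lfloor x_v/5\rfloor-\sigma_j,\qquad g=\tau(\tau-\delta_j).$$
Expanding shows that $g$ has the form (6), since $k\ge2$. At the corners of the boxes of slice $j$ we have $\tau\in\{0,\delta_j\}$, so $g\in\mathcal N$.

By the first paragraph, the base point $x$ of a spurious cell is a corner of $5z+Q_0$ for some $z\notin Z_j$ congruent modulo 2 to the members of $Z_j$. The 1-line through $x$ meets $5z'+Q_0$ for some $z'\in Z_j$, so $z$ and $z'$ differ only in the first coordinate. Their difference $e$ in that coordinate is even and nonzero, and $\tau\in\{e,e+\delta_j\}$. Thus $g=e(e\mp\delta_j)\ge2$. Finally, $|e|<w_b$, which gives the upper bound. ■

**Lemma 3.3.** *For $y\in\mathcal L$ written as in (6), put $q_r=Q_r^{\rm in}(c)$ and $q_{R+1}=0$. Then $Q_r^{\rm out}(c)=q_{r+1}$, and $y$ takes the values (3) at the marked cells of index $r$. Conversely, for every $q\in\mathbb R^R$ there is a $y^q\in\mathcal L$ with these values such that*
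$$|y^q|\le C\max_{s\ge s_b}|q_s|\quad\text{on }G_b. \tag{9}$$

*Proof.* If $Q$ is a box of slice $j$, then $Q(c)=Q(y(j,\cdot))$. This is zero for a null box, and is the value at the marked cell for a marked box. The boxes of item 2 give $Q_r^{\rm out}(c)=q_{r+1}$.

Fix $r$ and put $\alpha(a)=[0a|01]_r(c)$ and $\beta(a)=[0a|02]_r(c)$, with $\alpha(0)=\beta(0)=0$. The five null boxes of item 1 say, in order,
$$\beta(o)=0,\quad\alpha(3)=\alpha(o),\quad\beta(3)=\alpha(3),\quad\beta(4)=\beta(3),\quad\beta(4)-\beta(o)=\alpha(4)-\alpha(o).$$
Hence $\alpha(4)=2\alpha(o)=2q_{r+1}$, and $[4\iota|01]_r(c)=\alpha(\iota)-\alpha(4)=q_r-2q_{r+1}$.

For the converse, set at each index
$$\alpha(\iota)=q_r,\qquad\alpha(o)=\alpha(3)=\beta(3)=\beta(4)=q_{r+1},\qquad\alpha(4)=2q_{r+1},$$
with all other values zero. Let $c$ equal $\alpha(a)$ at $5z_r+(a,1,1,\dots,1)$, equal $\beta(a)$ at $5z_r+(a,2,1,\dots,1)$, and vanish elsewhere. The five equations hold. The links have zero contrast because $c$ on $Q_{r+1}^{\rm in}$ is the translate of $c$ on $Q_r^{\rm out}$, and $Q_R^{\rm out}(c)=0$.

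On each box, the desired cell values minus $c$ now have zero contrast. They therefore agree on the box with a combination of indicators of lines meeting it. Let $h_j$ be the sum of these combinations over the boxes of slice $j$. By (8), $y^q=c+h_j$ has the desired values at all corners, and each line is used by at most one box of the slice. A base point is on $k$ lines, and $|c|\le2\max_{s\ge s_b}|q_s|$ over block $b$. This proves (9). ■

The next result says that the blocks interact only through $q$.

**Lemma 3.4.** *For each $\eta\in\mathcal N$ and each block $b$, there is an $\eta_b\in\mathcal N$ that equals $\eta$ on $G_b$ and vanishes on $W_*\setminus G_b$.*

*Proof.* Write $\eta=c+h_j$, and let the block have indices $s,\dots,t$. By lemma 3.3, $Q_s^{\rm in}(c)=Q_t^{\rm out}(c)=0$. Choose functions $h^-$ and $h^+$ of lower order that agree with $c$ on $Q_s^{\rm in}$ and on $Q_t^{\rm out}$, respectively.

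Let $c'$ equal $c$ over block $b$, equal $h^-$ over earlier blocks, and equal $h^+$ elsewhere. Let $h_j'=h_j$ for the slices of block $b$. Let $h'_j=-h^-$ for the slices of boxes with index less than $s$, and $h'_j=-h^+$ for all other slices.

Then $\eta_b=c'+h'_j$ agrees with $\eta$ on the cells of $W_*$ in the slices of block $b$. It vanishes on the links entering and leaving the block, because their corners over the block lie in $Q_s^{\rm in}$ and $Q_t^{\rm out}$, respectively. The remaining cells of $W_*$ lie over earlier or later blocks, where $c'$ and $h'_j$ cancel. ■

### 3.2 Runs on the Core Table

**Proposition 3.5.** *If $K$ is large enough in terms of $k$, every run started in state $W_*$ has at least $R$ rounds. For $r\le R$, the marked cells deleted in round $r$ are exactly those of index $r$.*

*Proof.* Take $K\ge2^{k+1}C_1$, where we may assume $C_1\ge1$. Call block $b$ *live* if $G_b\cap W\neq\varnothing$. We prove by induction that, at the start of round $r$:

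a) the remaining marked cells are those of index at least $r$;

b) for each live block, the restriction of $\mathcal N$ to $G_b\cap W$ has dimension at most $C_1w_b^k-(r-1)$.

Both statements hold for $r=1$. Assume them for some $r\le R$. The dimension in b) is at least 1, since $g$ is positive on $G_b$. By (7), every live block therefore satisfies
$$r\le C_1w_b^k\le s_b/2,\qquad s_b>K. \tag{10}$$

Let $y$ be optimal for (1), let $q$ be as in lemma 3.3, and put $\eta=y-y^q\in\mathcal N$. By (4) and (9), on a live block,
$$|y^q|\le\epsilon_b:=C\,2^{r+1-s_b}q_{r+1}\quad\text{on }G_b.$$
Let $\gamma_b=\max_{G_b}g$, and obtain $\eta_b$ and $g_b$ from lemma 3.4. With $e_r$ the $r$-th unit vector, consider
$$y'=y^{e_r}+\sum_{b\text{ live}}\frac{\eta_b+\epsilon_bg_b}{1+\epsilon_b(1+\gamma_b)}.$$
By (9) and (10), the restriction of $y^{e_r}$ to $W$ is the indicator of the three marked cells of index $r$. On $G_b\cap W$ we have
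$$0\le y\le\eta+\epsilon_bg\le1+\epsilon_b(1+\gamma_b).$$
Thus $y'$ is feasible, and $y'\ge y-\epsilon_b(1+\gamma_b)$ on $G_b\cap W$. By lemma 3.2 and (10), the total loss on block $b$ is at most
$$Cw_b^{k+3}2^{r-s_b}q_{r+1}\le Cs_b^3\,2^{-s_b/2}q_{r+1}.$$
The $s_b$ are distinct integers. Using (5) and the optimality of $y$, we obtain
$$0\ge\sum_Wy'-\sum_Wy\ge3(1-q_r)+q_{r+1}\Big(1-C\sum_{s>K}s^32^{-s/2}\Big).$$
The constant $C$ does not depend on $K$, so we can choose $K$ to make the last factor positive. Then $q_r=1$, and $q_s=0$ for all $s>r$ by (4). This proves a) for the next round.

It also follows that $y=\eta$ on each live $G_b$. If $\eta$ vanished on $G_b\cap W$, then $y+g_b/\gamma_b$ would be feasible with a larger objective. So $\eta$ is nonzero on $G_b\cap W$, and it vanishes on the part of that set that survives the round. The dimension in b) therefore drops by at least one. ■

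We now fix such a $K$, so that $m=O(w_*)$.

### 3.3 Removal of the Zero Margins

It remains to lead the procedure from the full table to $W_*$. Call a table *$(m,D)$-regular* if each variable has between $m$ and $Dm$ levels, and there are weights $\pi\ge0$ on the positive cells that give each occupied line a total weight between 1 and $D$. The core table is $(m,12)$-regular, with $\pi=1$.

**Lemma 3.6.** *Consider an $(m,D)$-regular table, a set $U$ of variables and $t\in U$. To each variable $v\ne t$ add $S_v\ge2D^2m$ new levels, called stars. Let a new cell be positive if and only if it has at least two star coordinates. Denote objects of the enlarged table by primes. Then:*

*i. restriction to the old cells maps $\mathcal L'$ onto $\mathcal L$;*

*ii. in state $W'_{U\setminus\{t\}}$, the only optimal solution is the indicator of the unoccupied $t$-lines, and the next state $W'_U$ consists of $W_U$ and the new positive cells;*

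*iii. if every $S_v\le D'm$, the enlarged table is $(m,D+D')$-regular.*

*Proof.* Restriction clearly maps $\mathcal L'$ into $\mathcal L$. Given $y\in\mathcal L$, write $y=\sum_vf_v$, where $f_v$ does not depend on variable $v$. Extend $f_v$ by zero whenever one of its arguments is a star. The sum then vanishes on cells with two or more stars, which proves *i*.

A line through an old cell gains no positive cell, and the $t$-line through a cell with exactly one star is unoccupied. This gives the description of $W'_U$. Put $E=W'_{U\setminus\{t\}}\setminus W'_U$. The indicator in *ii* is feasible and has value $|E|$, whereas an arbitrary feasible $y$ has value
$$|E|-\sum_E(1-y)+\sum_{W_U}y.$$
So it suffices to prove
$$\sum_{W_U}y\le\frac12\sum_E(1-y). \tag{11}$$

Choose a star for each $v\ne t$. For $i\in W_U$, let $i^v$ be the cell obtained by replacing coordinate $v$ with its star. Then $i^v\in E$: its $t$-line is unoccupied, its $v$-line is that of $i$, and each of its other lines contains a cell with two stars.

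Let $p$ be a positive cell on the $t$-line of $i$. Take the alternating sum of $y$ over the $2^k$ cells obtained from $i$ by replacing a subset of the coordinates $v\ne t$ with their stars. This annihilates every term $f_v$ with $v\neq t$, so the sum is the same for $i$ and for $p$. Since $y$ vanishes at $p$ and at cells with two or more stars,
$$y(i)=\sum_{v\ne t}\{y(i^v)-y(p^v)\}\le\sum_{v\ne t}\{1-y(p^v)\}.$$
Let $\phi(p)$ be the average of the right side over all choices of stars. Each occupied $t$-line of the old table has weight at least 1 and at most $Dm$ cells. Hence
$$\sum_{W_U}y\le Dm\sum_p\pi(p)\phi(p).$$
Consider a cell $e\in E$ whose only star is in coordinate $v$. Its $v$-line has weight at most $D$, so the coefficient of $1-y(e)$ on the right is at most $D^2m/S_v\le1/2$. This proves (11), and *ii* follows.

For *iii*, give each new positive cell weight $1/m$. A line containing such a cell contains no old cell, and it has between $m$ and $(D+D')m$ positive cells. The weights of the other lines do not change. ■

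**Theorem 3.7.** *Fix $k\ge2$. For the model of all $k$-factor interactions on $k+1$ variables and all large $N$, there is a table of 0s and 1s, with between $N/C$ and $N$ levels in each variable, on which every run has $\Omega(N^k)$ rounds.*

*Proof.* Start with the core table and $U=\{0,\dots,k\}$. Apply lemma 3.6 a total of $k+1$ times, each time taking $S_v=2D^2m$ for the current $D$ and removing $t$ from $U$. By *i* and *ii*, a run from $W'_{U\setminus\{t\}}$ consists of one forced round followed by a run of the previous table from $W_U$. A run on the final table starts from $W_\varnothing=\mathcal I$, so by proposition 3.5 it has at least $k+1+w_*^k$ rounds. By *iii*, each variable has between $w_*$ and $Cw_*$ levels. Take the largest power of two with $Cw_*\le N$. ■

## 4 Cycles and General Models

We reduce cycles to the triangle by forcing the procedure to identify adjacent variables. The following criterion does this.

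**Lemma 4.1.** *Consider a hierarchical model with generators $F_1,\dots,F_\kappa$, and a set $H\supseteq\mathcal I_+$ whose indicator $\mathbf 1_H$ depends only on the variables in $F_1$. Let $\pi\ge0$ be supported on $\mathcal I_+$ and have the same $F_1$-margin as $\mathbf 1_H$. Suppose that, for $l\ge2$, the $F_l$-margins of $\pi$ and of $\mathbf 1_H$ are at most $\epsilon$ times that of the constant table $\mathbf 1$, where $\epsilon<2^{-\kappa-1}$. Then $\mathbf 1-\mathbf 1_H$ is the only optimal solution in state $\mathcal I$.*

*Proof.* Let $y$ be optimal and put $u=\mathbf 1-\mathbf 1_H-y\in\mathcal L$. Then $u\ge0$ outside $H$, $u=-y$ on $H$, and $\sum u\le0$. Therefore $\|u\|_1\le2\sum_Hy$.

Let $E_l$ be the operator that averages over the variables outside $F_l$. These operators commute and do not increase the $\ell_1$ norm, and $\prod_l(1-E_l)u=0$. So $u=\sum_lu_l$, where $u_l=E_l\prod_{j<l}(1-E_j)u$ depends only on $F_l$ and $\|u_l\|_1\le2^{l-1}\|u\|_1$. It follows that
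$$\sum_Hy=\langle\pi-\mathbf 1_H,u\rangle=\sum_{l\ge2}\langle\pi-\mathbf 1_H,u_l\rangle\le2^\kappa\epsilon\|u\|_1.$$
The two inequalities force $u=0$. ■

**Proposition 4.2.** *Fix $p\ge4$. For the model $[12][23]\cdots[p1]$, there is a table of 0s and 1s with at most $N$ levels per variable on which every run has $\Omega(N^2)$ rounds.*

*Proof.* Take the construction of theorem 3.7 with $k=2$. Name its variables $1,2,3$ so that the last two applications of lemma 3.6 have $t=3$ and then $t=1$. In the last application, variable 3 may receive any number of stars that is at least $S=2D^2m$. Call its other levels ordinary; there are at most $S$ of them. The level sets $X_1$ and $X_2$ have size $O(m)$. For every level $\xi$ of variable 3, the set $P_\xi$ of pairs $(x_1,x_2)$ with $(x_1,x_2,\xi)$ positive has at least $m^2$ elements. These come from the application with $t=3$ if $\xi$ is ordinary, and from the one with $t=1$ if $\xi$ is a star.

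Put $B=2^{p+4}$. For $3\le v\le p$, let $X_v$ consist of the ordinary levels and $B^{v-3}S$ stars. Let $\varphi_v:X_{v+1}\to X_v$ fix the ordinary levels and map stars to stars, $B$ to one. Form the three-way table on $X_1\times X_2\times X_p$. Declare a cell of $X_1\times\dots\times X_p$ positive if and only if $(x_1,x_2,x_p)$ is positive and $x_v=\varphi_v(x_{v+1})$ for $3\le v<p$. All level sets have size $O(m)$.

Let $H_v=\{x:x_u=\varphi_u(x_{u+1})\text{ for }v\le u<p\}$, so that $H_p=\mathcal I$. We claim that a round in state $H_{v+1}$ leads to $H_v$, for $v=p-1,\dots,3$. Identify $H_{v+1}$ with $X_1\times\dots\times X_v\times X_p$. The restriction of $\mathcal M$ to this set is contained in the cycle model on $1,\dots,v,p$, and it contains the indicator of the complement of $H_v$. It is therefore enough to verify the hypotheses of lemma 4.1 for that cycle model, with $F_1=\{v,p\}$ and $H=H_v$.

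Let $\pi$ be $|H|$ times the following probability distribution. Choose $x_p$ uniformly, determine $x_3,\dots,x_v$ through the maps $\varphi_u$, and choose $(x_1,x_2)$ uniformly in $P_{x_p}$. The $F_1$-margins of $\pi$ and $\mathbf 1_H$ agree. As $H$ contains a fraction $1/|X_v|$ of the cells, we must show that the other edge marginals of $\pi/|H|$ and $\mathbf 1_H/|H|$ have density at most $\epsilon|X_v|$ relative to the uniform distribution.

Under either distribution, each value of $x_u$, $u\ge3$, has probability at most $2/|X_u|$. Under $\mathbf 1_H/|H|$, the endpoints of every edge other than $F_1$ are independent, so the density is at most 2. Under $\pi/|H|$, it is $O(1)$ on the edges $\{1,2\}$, $\{2,3\}$ and $\{p,1\}$, because $|P_\xi|\ge m^2$. On an edge $\{u,u+1\}$ with $3\le u<v$, it is at most $2|X_u|\le4|X_v|/B$. For large $m$ we may thus take $\epsilon=4/B<2^{-p-1}$, which proves the claim.

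The procedure therefore reaches $H_3$, which we identify with the three-way table. On it, $\mathcal M$ restricts to a subspace of the no-three-factor model. This subspace contains every vector whose $(x_2,x_p)$ term does not distinguish between the stars of $X_p$. In particular, it contains the unique optimum in lemma 3.6 *ii* and the extensions constructed in lemma 3.6 *i*, for the last application of that lemma. The rest of the run is thus a run on the three-way table, and it has $\Omega(m^2)$ rounds. ■

*Proof of theorem 1.1.* Lemmas 2.1 and 2.2 give the upper bounds. A lower bound for an induced subcomplex also holds for $\Delta$, since we can give each remaining variable one level. Thus theorem 3.7 gives *iv*.

If $\Delta$ is not decomposable, theorem A.1 shows that it has a minimal non-face of size at least three or an induced cycle of length at least four. Then *iii* follows from *iv* or from proposition 4.2.

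If $\Delta$ is decomposable and its graph has no induced path on four vertices, theorem A.2 and induction show that it is nested. Otherwise it has $[12][23][34]$ as an induced subcomplex, and proposition 2.3 gives the lower bound in *ii*. ■

**Remark.** Single levels can be avoided for a solver that returns an optimal solution of maximal support. Replace each single level by $N$ identical copies, and let $\Xi$ be the product of these level sets. In a state $W\times\Xi$, a feasible vector is optimal exactly when all its sections are optimal in state $W$. The maximal-support run is therefore the product with $\Xi$ of a run on the original table, and it has the same length.

## 5 Other Choices of Exposing Vectors

One can replace (1) by another rule for choosing $y$. Any such rule must decide which entries of $y$ count as positive. For $0<\epsilon\le1/2$, define an *$\epsilon$-step* as follows: choose any $y\in\mathcal L$ that is non-negative and not identically zero on $W$, and delete only cells where $y\ge\epsilon\max_Wy$.

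**Proposition 5.1.**

*a) On the table of theorem 3.7, every sequence of $\epsilon$-steps from $\mathcal I$ to $\mathcal F$ has length $\Omega(N^k/\log(1/\epsilon))$. Every non-negative $y\in\mathcal M$ with support $\mathcal I\setminus\mathcal F$ has two positive entries in ratio $2^{\Omega(N^k)}$.*

*b) For a fixed hierarchical model and any table, some sequence of $O(1+d/\log(1/\epsilon))$ $\epsilon$-steps leads from $\mathcal I$ to $\mathcal F$.*

*Proof.* The marked cells lie outside $\mathcal F$, since the procedure deletes them. Lemma 3.3 applies to the restriction of any $y\in\mathcal L$ to the core table. Let $r-1$ be the largest index of a deleted marked cell, with $r=1$ initially. If $y\ge0$ on $W$, then by (3) its values at the marked cells of index $s\ge r$ are at most
$$q_s\le2^{r-s}q_r\le2^{r-s}\max_Wy.$$
An $\epsilon$-step thus increases $r$ by at most $1+\log_2(1/\epsilon)$, and $r$ must reach $R+1$. If $y$ is positive on all marked cells, then $q_1\ge2^{R-1}q_R>0$. This proves *a)*.

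For *b)*, let $\mathrm A$ be a design matrix formed from $d$ independent indicators of marginal cells, so that each row has at most $\kappa$ ones. The polyhedron
$$\{\theta:\mathrm A\theta=0\text{ on }\mathcal F,\ \mathrm A\theta\ge1\text{ outside }\mathcal F\}$$
is nonempty and has a vertex $\theta$. Cramer's rule and Hadamard's inequality give $\|\theta\|_\infty\le(\kappa+1)^{d/2}$. The positive entries of $y=\mathrm A\theta$ therefore lie between 1 and $\kappa(\kappa+1)^{d/2}$. Use this $y$ in every step and delete all permitted cells. Each step reduces $\max_Wy$ by a factor of at least $1/\epsilon$. ■

## Appendix: Decomposable Models and Graphs

**Theorem A.1.** *A hierarchical model is decomposable if and only if its faces are the complete vertex sets of a chordal graph. For such a model, $\mathcal F$ consists of the cells whose margins on all generators are positive.*

**Theorem A.2.** *A finite connected graph with no induced path or cycle on four vertices has a vertex adjacent to all the others.*

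For the first theorem, whose second part follows from the closed form of the extended MLE, see Lauritzen (1996). For the second, see Wolk (1965) and Golumbic (1978).
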